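# Multiple Follower Stackelberg Equilibria from Gradients Alone: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a leader facing $k>1$ followers who play a smooth, strongly monotone game. Niu, Wang and Ziani (2025) state that a fully first-order method finds an $\epsilon$-stationary Stackelberg equilibrium with $O(k^2\epsilon^{-6-\alpha})$ gradient evaluations. Their algorithm needs a correction: on a quadratic game with two followers, it converges to a non-stationary point. We add one term to the equation solved in its second inner loop, keeping the surrogate function, the penalty schedule and the leader's update. For the corrected method we give a short, self-contained proof of the guarantee, with the stronger bound $O(k^2\epsilon^{-2})$. The proof treats the penalty as a finite difference for an ordinary Lagrangian, so a single scalar recursion controls every error.

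## 1 Introduction

In a Stackelberg game, a leader moves first and a group of followers then settles into a Nash equilibrium. To improve her decision, the leader must know how that equilibrium reacts to it. Implicit differentiation gives the answer in terms of second derivatives of the followers' costs. A *fully first-order* method must work with gradients only.

Niu, Wang and Ziani (2025), henceforth NWZ, approach this problem by penalizing each follower's suboptimality with a growing weight $\lambda_t=t^\rho$. Their main result, Theorem 5.1, asserts that for $\rho>1$ an $\epsilon$-stationary point is reached within $O(k^2\epsilon^{-6-\alpha})$ gradient evaluations, where $\alpha>0$ can be arbitrarily small. Much of their analysis concerns the minimizer of the penalized problem: its distance from equilibrium, its drift as $x$ and $\lambda$ change, and the gradient of its value.

Our proof needs no such minimizer. The only objects it tracks are the followers' equilibrium and the solution of one linear equation, and neither depends on $\lambda$.

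### 1.1 Our Contributions

- First, we show that the theorem of NWZ is false for their algorithm exactly as printed (Proposition 3.1). Any proof of the guarantee must therefore change the algorithm.
- Second, we identify a one-term correction. Where NWZ solve $\nabla_{\mathbf y}\widetilde{\mathcal L}_\lambda=0$ for their surrogate $\widetilde{\mathcal L}_\lambda(x,\mathbf y,\mathbf z)$, we solve $\nabla_{\mathbf y}\widetilde{\mathcal L}_\lambda+\nabla_{\mathbf z}\widetilde{\mathcal L}_\lambda=0$. Both inner loops run a fixed number of extragradient steps.
- Third, we prove the guarantee for the corrected method, for every $\rho>1/2$ and with $O(k^2\epsilon^{-2})$ evaluations (Theorem 5.1). The proof uses four short lemmas, all proved here.

### 1.2 Related Work

**Smooth Monotone Games.** NWZ solve the followers' game with the sublinearly convergent method of Cai and Zheng (2023). We use the extragradient method of Korpelevich (1976), whose linear convergence under strong monotonicity is classical (Tseng, 1995). Appendix A reproduces the standard argument.

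**Stackelberg Games.** Apart from NWZ, the closest work is Ho, Niu, Vitercik and Wang (2026). They remark that the earlier multi-follower method applies only when the game Jacobian is block diagonal. They also identify the need for the *transposed* Jacobian and obtain it from player-by-player finite differences, an idea we use as well. Their Theorem 5.3 gives $\widetilde O(k^2\epsilon^{-2})$ calls to individual gradients, and they also treat linear constraints, which we do not.

Their proof builds an auxiliary game with two small parameters. It shows that this game is locally strongly monotone, locates its equilibrium, keeps the iterates in the good neighborhood, and bounds a linearization error and a regularization bias. None of these steps is needed here, because we compare the inner loop directly with an affine, globally strongly monotone operator. We also do without their assumption that the leader's cost has a Lipschitz Hessian.

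**Bilevel Optimization.** The surrogate of NWZ extends that of Kwon et al. (2023), and its penalty is, up to sign, the function of Nikaidô and Isoda (1955). Our tools come from approximate implicit differentiation. Grazzi et al. (2020) study the adjoint equation for fixed-point problems, and Ji et al. (2021) and Arbel and Mairal (2022) analyze warm-started inner loops.

For a single follower, Yang et al. (2023) combine finite differences with a projected multiplier. Gu et al. (2026) use the Lagrangian of the stationarity constraint. Pan and Yang (2026) track the exact multiplier with a potential function. What we add is the link between these tools and the surrogate of NWZ, and the short proof for games that results.

## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices.

### 2.1 Smooth Monotone Game

An operator $A:\mathbb R^N\to\mathbb R^N$ is *$\mu$-strongly monotone* if $\langle A(u)-A(u'),u-u'\rangle\ge\mu\|u-u'\|^2$ for all $u,u'$. If $A$ is also $\ell$-Lipschitz, then $u\mapsto u-\mu A(u)/\ell^2$ is a contraction, so $A$ has a unique zero $u^*$. By Cauchy–Schwarz,
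$$\mu\|u-u^*\|\le\|A(u)\|\qquad\text{for all }u.\tag{1}$$

Let $U$ be a closed convex set with projection $\Pi_U$, and let $\widehat A$ be an approximation of $A$. We write $\mathrm{Solve}(\widehat A,U,u)$ for the result of $M=\lceil20\ell/\mu\rceil$ extragradient steps
$$\bar u\leftarrow\Pi_U\big(u-\gamma\widehat A(u)\big),\qquad u\leftarrow\Pi_U\big(u-\gamma\widehat A(\bar u)\big),\qquad\gamma=\frac1{2\ell}.$$

**Lemma 2.1.** *Let $A$ be $\mu$-strongly monotone and $\ell$-Lipschitz, with zero $u^*\in U$. If $\|\widehat A-A\|\le\sigma$ on $U$, then for every $u\in U$,*
$$\|\mathrm{Solve}(\widehat A,U,u)-u^*\|\le\frac1{24}\|u-u^*\|+\frac{4\sigma}{\mu}.$$

The proof is in Appendix A. The operator $\widehat A$ need not be monotone or have a zero.

### 2.2 Stackelberg Game

The leader picks $x\in\mathbb R^{n_0}$ and follower $i\in[k]$ picks $y_i\in\mathbb R^{n_i}$. Write $\mathbf y=(y_1,\dots,y_k)\in\mathbb R^N$ and $w=(x,\mathbf y)$. The leader's cost is $f(w)$ and follower $i$'s cost is $g_i(w)$. The followers' gradient operator is
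$$V(w)=\big(\nabla_{y_1}g_1(w),\dots,\nabla_{y_k}g_k(w)\big).$$

**Assumption 1 (Strong monotonicity).** $V(x,\cdot)$ is $\mu_g$-strongly monotone for every $x$.

**Assumption 2 (Smoothness).** The maps $\nabla f$, $\nabla g_i$ and $\nabla^2g_i$ are Lipschitz in $w$, with positive constants $\ell_{f,1}$, $\ell_{g,1}$ and $\ell_{g,2}$.

Assumption 1 makes $g_i$ a $\mu_g$-strongly convex function of $y_i$. The unique Nash equilibrium $\mathbf y^*(x)$ is therefore the zero of $V(x,\cdot)$, and
$$g_i(x,\mathbf y)-\min_{y_i'}g_i(x,y_i',y_{-i})\le\frac{\|V(x,\mathbf y)\|^2}{2\mu_g}.\tag{2}$$
Put $w^*(x)=(x,\mathbf y^*(x))$ and $F(x)=f(w^*(x))$.

**Assumption 3 (Boundedness).** $F$ is bounded below, and there is $\ell_{f,0}>0$ with $\|\nabla_{\mathbf y}f(w^*(x))\|\le\ell_{f,0}$ for all $x$.

**Definition 2.2.** A pair $(x,\mathbf y)$ is an *$\epsilon$-stationary Stackelberg equilibrium* if $\|\nabla F(x)\|\le\epsilon$ and the left side of (2) is at most $\epsilon$ for every $i$.

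All of these hypotheses are used by NWZ. They introduce compact strategy sets, but their algorithm and optimality conditions are unconstrained, as ours are. Their Assumption 3 is printed for $\nabla_xf$, but their Lemmas B.3 and B.7 apply it to $\nabla_{\mathbf y}f$, and on compact sets such a bound is automatic. We do not need their bounds on $\nabla_xf$ and $\nabla_xg_i$, or convexity of $g_i$ in $x$.

**Conventions.** NWZ count each inner step, which involves all players, as one gradient evaluation. Accordingly, a *gradient evaluation* here is at most one call to each of $\nabla f,\nabla g_1,\dots,\nabla g_k$. Constants in $O(\cdot)$ may depend on the constants in Assumptions 1–3, on $\rho$, on $F(x_0)-\inf F$, and on the followers' initial distance from equilibrium. They do not depend on $k$, $\epsilon$ or the dimensions.

## 3 Stackelberg Games with Multiple Followers

The leader's problem is to minimize $F$. Let $\ell_1$ and $\ell_2$ be Lipschitz constants of $V$ and of its Jacobian $DV$. Stacking the $k$ blocks shows that we may take $\ell_1\le\sqrt k\,\ell_{g,1}$ and $\ell_2\le\sqrt k\,\ell_{g,2}$. Define
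$$R=\frac{\ell_{f,0}}{\mu_g},\qquad\kappa=1+\frac{\ell_1}{\mu_g},\qquad\beta=\ell_{f,1}+\ell_2R,\qquad\ell_F=\beta\kappa^2.$$
Both $\kappa$ and $\beta$ are $O(\sqrt k)$.

Write $DV(w^*(x))=[H_x\ \ H_y]$. Assumption 1 gives $\langle H_yu,u\rangle\ge\mu_g\|u\|^2$, so $\|H_y^{-1}\|\le1/\mu_g$. By the implicit function theorem, $\mathbf y^*$ is continuously differentiable with Jacobian $-H_y^{-1}H_x$. Hence $\mathbf y^*$ and $w^*$ are $\kappa$-Lipschitz.

To avoid computing $H_x$ and $H_y$, NWZ use the surrogate
$$\widetilde{\mathcal L}_\lambda(x,\mathbf y,\mathbf z)=f(x,\mathbf y)+\lambda\sum_{i=1}^k\big(g_i(x,y_i,z_{-i})-g_i(x,\mathbf z)\big).$$
Iteration $t$ of their algorithm computes $\mathbf z\approx\mathbf y^*(x_t)$, then $\mathbf y\approx\arg\min\widetilde{\mathcal L}_{\lambda_t}(x_t,\cdot,\mathbf z)$, and sets $x_{t+1}=x_t-\eta\nabla_x\widetilde{\mathcal L}_{\lambda_t}(x_t,\mathbf y,\mathbf z)$. The step $\eta$ is the reciprocal of a smoothness constant of $F$. The following example explains why we alter this method. It plays no part in the proof of Theorem 5.1.

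**Proposition 3.1.** *Take scalar strategies and*
$$f=\tfrac12x^2-x+y_1+y_2,\qquad g_1=\tfrac12(y_1-y_2)^2+\tfrac12x^2,\qquad g_2=\tfrac12(y_2-x)^2+\tfrac12x^2.$$
*If the method of NWZ is run with $\eta\in(0,1]$ and inner errors $o(1/\lambda_t)$, as their analysis requires, then $F'(x_t)\to1$. With exact inner solutions and $x_0=0$, we have $F'(x_t)=1$ for all $t$.*

*Proof.* The operator $V=(y_1-y_2,\ y_2-x)$ is $\frac12$-strongly monotone, $\mathbf y^*(x)=(x,x)$, and $F(x)=\frac12x^2+x$. The exact inner solutions have $z_2=x$ and $y_2=x-1/\lambda$. Since $\nabla_x\widetilde{\mathcal L}_\lambda=x-1+\lambda(z_2-y_2)$, the update is $x_{t+1}=(1-\eta)x_t+o(1)$, with no error term for exact solutions. Thus $x_t\to0$, while $F'(0)=1$. ∎

This game satisfies Assumptions 1–3. It also satisfies the assumptions of NWZ as printed on any bounded box. The gap in their proof is in Lemma B.5, where the gradient of the penalized value function omits the terms containing $\nabla_xy^*_{-i}(x)$.

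## 4 The Fully First-order Method

We first express $\nabla F$ through a Lagrange multiplier. We then show that the surrogate $\widetilde{\mathcal L}_\lambda$ suffices to compute this multiplier.

### 4.1 Reformulation

The leader minimizes $f(w)$ subject to $V(w)=0$. The Lagrangian of this problem and its gradient in $w$ are
$$\mathcal L(w,v)=f(w)+\langle v,V(w)\rangle,\qquad\nabla\mathcal L(w,v)=\nabla f(w)+DV(w)^\top v.$$
Let $B=\{v\in\mathbb R^N:\|v\|\le R\}$. The second formula gives
$$\|\nabla\mathcal L(w,v)-\nabla\mathcal L(w',v')\|\le\beta\|w-w'\|+\ell_1\|v-v'\|\qquad\text{for }v,v'\in B.\tag{3}$$
For each $x$, the affine operator
$$A_x(v)=\nabla_{\mathbf y}\mathcal L(w^*(x),v)=\nabla_{\mathbf y}f(w^*(x))+H_y^\top v$$
is $\ell_1$-Lipschitz. It is also $\mu_g$-strongly monotone, because $H_y^\top$ and $H_y$ have the same quadratic form. Let $v^*(x)$ be its zero.

**Lemma 4.1.** *The map $v^*$ takes values in $B$ and is $(\beta\kappa/\mu_g)$-Lipschitz. Moreover, $\nabla F(x)=\nabla_x\mathcal L(w^*(x),v^*(x))$, and $\nabla F$ is $\ell_F$-Lipschitz.*

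*Proof.* By (1), $\mu_g\|v^*(x)\|\le\|A_x(0)\|\le\ell_{f,0}$. For $v'=v^*(x')$, (1) and (3) give
$$\mu_g\|v'-v^*(x)\|\le\|A_x(v')\|=\|A_x(v')-A_{x'}(v')\|\le\beta\kappa\|x-x'\|.$$
For every fixed $v$ we have $F(x)=\mathcal L(w^*(x),v)$ for all $x$. The chain rule gives
$$\nabla F(x)=\nabla_x\mathcal L(w^*(x),v)+D\mathbf y^*(x)^\top A_x(v),$$
and the last term vanishes at $v=v^*(x)$. By (3), $\nabla F$ is then Lipschitz with constant $\beta\kappa+\ell_1\beta\kappa/\mu_g=\ell_F$. ∎

### 4.2 Algorithm

**Intuition.** Substitute $\mathbf y=\mathbf z+v/\lambda$ in the surrogate. The $i$-th penalty term becomes a difference quotient for $\langle v_i,\nabla_{y_i}g_i(x,\mathbf z)\rangle$, so $\widetilde{\mathcal L}_\lambda$ approximates $\mathcal L((x,\mathbf z),v)$. This suggests differentiating with $v$ held fixed, which moves $\mathbf y$ and $\mathbf z$ together. For $w=(x,\mathbf z)$ and $\mathbf y=\mathbf z+v/\lambda$, the resulting gradient is
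$$G_\lambda(w,v)=\nabla f(x,\mathbf y)+\lambda\sum_{i=1}^k\big(\nabla g_i(x,y_i,z_{-i})-\nabla g_i(x,\mathbf z)\big).$$
It costs two gradient evaluations, and its two blocks are
$$G^x_\lambda=\nabla_x\widetilde{\mathcal L}_\lambda,\qquad G^{\mathbf y}_\lambda=\nabla_{\mathbf y}\widetilde{\mathcal L}_\lambda+\nabla_{\mathbf z}\widetilde{\mathcal L}_\lambda.$$
The first block is the leader's direction in NWZ. The term $\nabla_{\mathbf z}\widetilde{\mathcal L}_\lambda$ in the second is the correction.

**Lemma 4.2.** *Let $C=\ell_{f,1}R+\frac12\ell_{g,2}R^2$. For all $w$, all $v\in B$ and all $\lambda>0$,*
$$\|G_\lambda(w,v)-\nabla\mathcal L(w,v)\|\le C/\lambda.$$

*Proof.* Let $\hat v_i\in\mathbb R^{n_0+N}$ equal $v_i$ in follower $i$'s coordinates and zero elsewhere. Hessians are symmetric, so $DV(w)^\top v=\sum_i\nabla^2g_i(w)\hat v_i$. By Taylor's theorem,
$$\big\|\lambda\big(\nabla g_i(w+\hat v_i/\lambda)-\nabla g_i(w)\big)-\nabla^2g_i(w)\hat v_i\big\|\le\frac{\ell_{g,2}\|v_i\|^2}{2\lambda}.$$
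Sum over $i$ and add $\|\nabla f(x,\mathbf y)-\nabla f(w)\|\le\ell_{f,1}R/\lambda$. ∎

In the algorithm, every call to Solve uses $(\mu,\ell)=(\mu_g,\ell_1)$.

> **Algorithm 1** (corrected fully first-order method)
>
> **Input:** $x_0$, $\mathbf z_0$, and the schedule $\lambda_t=t^\rho$.
>
> **Initialize:** Set $x_1=x_0$ and $v_0=0$. While $\|V(x_0,\mathbf z_0)\|>\mu_g\ell_{f,0}/\beta$, replace $\mathbf z_0$ by $\mathrm{Solve}(V(x_0,\cdot),\mathbb R^N,\mathbf z_0)$.
>
> 1. **for** $t=1,2,\dots$ **do**
> 2. $\quad\mathbf z_t\leftarrow\mathrm{Solve}\big(V(x_t,\cdot),\mathbb R^N,\mathbf z_{t-1}\big)$ and $w_t\leftarrow(x_t,\mathbf z_t)$
> 3. $\quad v_t\leftarrow\mathrm{Solve}\big(G^{\mathbf y}_{\lambda_t}(w_t,\cdot),B,v_{t-1}\big)$
> 4. $\quad d_t\leftarrow G^x_{\lambda_t}(w_t,v_t)$ and $x_{t+1}\leftarrow x_t-d_t/\ell_F$

## 5 Convergence Analysis

**Theorem 5.1.** *Suppose Assumptions 1–3 hold and $\rho>1/2$. Then Algorithm 1 satisfies*
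$$\sum_{t\ge1}\Big(\|\nabla F(x_t)\|^2+\|V(x_t,\mathbf z_t)\|^2\Big)=O(\ell_F).$$
*For every $\epsilon\in(0,1]$, all but $O(\ell_F\epsilon^{-2})$ of the pairs $(x_t,\mathbf z_t)$ are $\epsilon$-stationary Stackelberg equilibria. The first such pair is reached within*
$$O(\beta\kappa^3\epsilon^{-2})=O(k^2\epsilon^{-2})$$
*gradient evaluations. In particular, the bound $O(k^2\epsilon^{-6-\alpha})$ holds for every $\rho>1$ and every $\alpha>0$.*

The factor $k^2$ comes only from the worst-case estimates of $\ell_1$ and $\ell_2$. NWZ (in Lemmas B.1 and B.3) and Ho et al. (2026) treat these two constants as independent of $k$. Under that convention the theorem gives $O(\epsilon^{-2})$ evaluations, which is $O(k\epsilon^{-2})$ calls to individual gradients.

### 5.1 Proof Outline

Since $\nabla F$ is $\ell_F$-Lipschitz, line 4 gives
$$2\ell_F\big(F(x_{t+1})-F(x_t)\big)\le-2\langle\nabla F(x_t),d_t\rangle+\|d_t\|^2=\|d_t-\nabla F(x_t)\|^2-\|\nabla F(x_t)\|^2.\tag{4}$$
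We will bound the error $\|d_t-\nabla F(x_t)\|$ by the sequence $e_t$ defined by
$$e_0=2\kappa\ell_{f,0},\qquad d_0=0,\qquad e_t=\frac14\big(e_{t-1}+\|d_{t-1}\|\big)+\frac{5\kappa C}{\lambda_t}.\tag{5}$$
Adding a multiple of $e_t^2$ to $F(x_t)$ then produces a telescoping sum.

### 5.2 Error Decomposition

The error comes from the equilibrium, the multiplier and the finite difference. We measure these three parts by
$$a_t=\beta\|\mathbf z_t-\mathbf y^*(x_t)\|,\qquad b_t=\mu_g\|v_t-v^*(x_t)\|,\qquad c_t=C/\lambda_t,$$
with $c_0=0$.

**Lemma 5.2.** *For every $t\ge1$, we have $\|d_t-\nabla F(x_t)\|\le\kappa(a_t+b_t+c_t)\le e_t$.*

*Proof.* Lemma 4.2 and (3) give
$$\|G_{\lambda_t}(w_t,v)-\nabla\mathcal L(w^*(x_t),v)\|\le a_t+c_t\qquad\text{for all }v\in B.\tag{6}$$
Take the $x$-block of (6) at $v=v_t$. With Lemma 4.1 and (3), it gives $\|d_t-\nabla F(x_t)\|\le a_t+c_t+\ell_1b_t/\mu_g$. This proves the first inequality.

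We prove the second by induction. It holds at $t=0$, since $a_0\le\ell_{f,0}$ by (1) and the initialization, and $b_0\le\ell_{f,0}$ by Lemma 4.1. For $t\ge1$, put
$$s=\beta\kappa\|x_t-x_{t-1}\|=\|d_{t-1}\|/\kappa.$$
Between $x_{t-1}$ and $x_t$, the target $\mathbf y^*$ moves by at most $s/\beta$ and the target $v^*$ by at most $s/\mu_g$. Apply Lemma 2.1 to line 2 with $\sigma=0$. Apply it to line 3 with $A=A_{x_t}$ and $\sigma=a_t+c_t$, as the $\mathbf y$-block of (6) allows. This yields
$$a_t\le\frac{a_{t-1}+s}{24},\qquad b_t\le\frac{b_{t-1}+s}{24}+4(a_t+c_t).$$
By the induction hypothesis and (5),
$$a_t+b_t+c_t\le\frac{5a_{t-1}+b_{t-1}+6s}{24}+5c_t\le\frac14\Big(\frac{e_{t-1}}\kappa+s\Big)+5c_t=\frac{e_t}\kappa.\qquad∎$$

*Proof of Theorem 5.1.* Let $t\ge1$. Lemma 5.2 gives $\|d_t\|\le\|\nabla F(x_t)\|+e_t$. By (5) and convexity of the square,
$$e_{t+1}^2\le\Big(\tfrac12e_t+\tfrac14\|\nabla F(x_t)\|+\tfrac14\cdot20\kappa c_{t+1}\Big)^2\le\tfrac12e_t^2+\tfrac14\|\nabla F(x_t)\|^2+100\kappa^2c_{t+1}^2.$$
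Set $\Phi_t=2\ell_F(F(x_t)-\inf F)+3e_t^2\ge0$. Add three times the last inequality to (4), and use $\|d_t-\nabla F(x_t)\|\le e_t$. We obtain
$$\tfrac14\|\nabla F(x_t)\|^2+\tfrac12e_t^2\le\Phi_t-\Phi_{t+1}+300\kappa^2c_{t+1}^2.$$
Now sum over $t$. Since $2\rho>1$, $e_1=O(\kappa)$ and $\kappa^2\le\ell_F/\ell_{f,1}$,
$$\sum_{t\ge1}\Big(\tfrac14\|\nabla F(x_t)\|^2+\tfrac12e_t^2\Big)\le\Phi_1+300\kappa^2C^2\sum_{t\ge2}t^{-2\rho}=O(\ell_F).\tag{7}$$
Lemma 5.2 also gives $\|V(w_t)\|\le\ell_1a_t/\beta\le\mu_ge_t/\ell_{f,1}$. The first claim follows.

If $w_t$ is not an $\epsilon$-stationary Stackelberg equilibrium, then by (2) either $\|\nabla F(x_t)\|^2>\epsilon^2$ or $\|V(w_t)\|^2>2\mu_g\epsilon\ge2\mu_g\epsilon^2$. By the first claim, this happens for only $O(\ell_F\epsilon^{-2})$ values of $t$.

Each iteration costs $O(M)=O(\kappa)$ evaluations. By Lemma 2.1, the initialization makes $O(\log(2+\beta\kappa))=O(\ell_F)$ calls to Solve. The total is $O(\kappa\ell_F\epsilon^{-2})=O(\beta\kappa^3\epsilon^{-2})$, and $\beta\kappa^3=O(k^2)$. ∎

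**Stopping Rule.** The sequence $e_t$ is computable, so the algorithm can certify its output. It may stop once $\|d_t\|+e_t\le\epsilon$ and $\|V(w_t)\|^2\le2\mu_g\epsilon$. Since $\|d_t\|+e_t\le\|\nabla F(x_t)\|+2e_t$, (7) shows that this occurs within the same budget.

**Conclusion.** Once the term $\nabla_{\mathbf z}\widetilde{\mathcal L}_\lambda$ is included, the penalty method of NWZ becomes a finite-difference scheme for the multiplier of the constraint $V=0$. Its convergence follows from one Taylor estimate and one scalar recursion, and the exponent of $1/\epsilon$ drops from $6+\alpha$ to $2$.

**Future Work.** Assumptions 1–3 allow $f$ to ignore the followers. The exponent $2$ is therefore optimal among dimension-free bounds, by the $\Omega(\epsilon^{-2})$ lower bound for finding stationary points of functions with Lipschitz gradient (Carmon et al., 2020). We do not know whether the factor $k^2$ is necessary when only the individual players' smoothness constants are bounded.

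## A Missing Proofs

*Proof of Lemma 2.1.* Put $m=\mu/\ell\le1$. First consider one exact step from $u\in U$, namely $\bar u=\Pi_U(u-\gamma A(u))$ and $u^+=\Pi_U(u-\gamma A(\bar u))$. If $p=\Pi_U(u-\gamma h)$ and $q\in U$, then $\langle u-\gamma h-p,\,q-p\rangle\le0$. Equivalently,
$$2\gamma\langle h,p-q\rangle\le\|u-q\|^2-\|p-q\|^2-\|u-p\|^2.$$
Adding the cases $(h,p,q)=(A(\bar u),u^+,u^*)$ and $(A(u),\bar u,u^+)$ gives
$$2\gamma\langle A(\bar u),\bar u-u^*\rangle+2\gamma\langle A(u)-A(\bar u),\bar u-u^+\rangle\le\|u-u^*\|^2-\|u^+-u^*\|^2-\|\bar u-u^+\|^2-\|u-\bar u\|^2.$$
On the left, the first term is at least $m\|\bar u-u^*\|^2$. The second is at least $-\|u-\bar u\|\,\|\bar u-u^+\|\ge-\frac14\|u-\bar u\|^2-\|\bar u-u^+\|^2$. Hence
$$\|u^+-u^*\|^2\le\|u-u^*\|^2-\tfrac34\|u-\bar u\|^2-m\|\bar u-u^*\|^2\le\Big(1-\frac{3m}8\Big)\|u-u^*\|^2,$$
where the last step uses $\|u-u^*\|^2\le2\|u-\bar u\|^2+2\|\bar u-u^*\|^2$. An exact step therefore multiplies the distance to $u^*$ by at most $1-3m/16$.

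Projections are nonexpansive. Replacing $A$ by $\widehat A$ thus moves $\bar u$ by at most $\gamma\sigma$, and moves $u^+$ by at most $\gamma(\sigma+\ell\gamma\sigma)=3\sigma/(4\ell)$. Summing a geometric series, the distance to $u^*$ after $M\ge20/m$ steps is at most
$$\exp(-15/4)\,\|u-u^*\|+\frac{3\sigma}{4\ell}\cdot\frac{16}{3m}\le\frac1{24}\|u-u^*\|+\frac{4\sigma}\mu.\qquad∎$$
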